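# On the Worst-Case Rate of the Projective Rescaling Algorithm for Linear Programming

Claude

*Autonomous unpublished manuscript*

## Introduction

This paper shows that the local rate found by Shub (1987) for Karmarkar's (1984) algorithm also determines its worst-case complexity at high accuracy. Shub considered a nondegenerate problem with $n$ variables and $m$ equations, a fixed step $\gamma$, and starting points near the optimum in a cone around the central trajectory. He obtained a linear rate $1-\alpha\gamma$, which at his upper bound for $\alpha$ equals

$$\rho(m)=1-\frac{\gamma}{\sqrt{m(n-m)/n}+\gamma(n-m)/n}.$$

He noted that this is comparable to the rates of Barnes (1986) and Renegar (1988). The cone and the constants in his theorem depend on the problem, however. As far as we know, the best bound valid for all problems has remained Karmarkar's $O(n\log(1/\varepsilon))$ steps to reduce the cost by a factor $\varepsilon$. We ask how far behind the local rates the algorithm can fall if the problem is chosen after $\varepsilon$.

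The answer is a number of steps depending only on $n$ and $\gamma$. Let $0<\gamma\le\frac12$, a range which contains Karmarkar's own step, and start at the center. The largest number of steps required by any problem in Karmarkar standard form with $n$ variables, degenerate or not, is

$$\frac{\log(1/\varepsilon)}{r_n}+O_{n,\gamma}(1),\qquad r_n=\min_{s=1,\dots,n-1}\log\frac1{\rho(s)}\sim\frac{2\gamma}{\sqrt n}.$$

Thus the unmodified algorithm has the same coefficient of $\log(1/\varepsilon)$, of order $\sqrt n$, as Renegar's method. Our bound for the remainder is explicit but in general exponential in $n$, so the estimate improves on Karmarkar's only for small $\varepsilon$. The remainder is polynomial if $m$ or $n-m$ is fixed. It is also polynomial for homogenized network problems, whatever their real costs and demands.

The proof describes the whole orbit. Apart from a bounded number of exceptional steps, it consists of stretches each of which proceeds at one of the rates $\rho(s)$. It stays within a bounded factor of the central trajectory. These bounds again depend only on $n$ and $\gamma$, and an example shows that there can be exponentially many exceptional steps. For the same $\gamma$, the method shows that the worst-case rate of the linear rescaling algorithm of Dikin (1967) and Barnes is exactly $1-\gamma/\sqrt n$, with a remainder that also depends mildly on the starting point. We end with two problems.

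For a fixed problem, asymptotic rates were studied by Ašić *et al.* (1990) in the projective case and by Tseng and Luo (1992) in the linear case. The point here is uniformity in the data. Anstreicher (1989) and McDiarmid (1990) showed that the analysis of a single step of Karmarkar's algorithm cannot be essentially improved, and Powell (1993) gave examples on which a version of it takes a number of steps proportional to $n$.

Several ideas are borrowed. We view the step as a Newton step, following Bayer and Lagarias (1991). Our potential is a bounded, global relative of the local Karmarkar potentials of Tsuchiya (1991). For path-following methods, the division of the path into straight and curved parts appears in Vavasis and Ye (1996), Monteiro and Tsuchiya (2004), and Allamigeon *et al.* (2022). Those methods are kept near the path by construction, whereas the algorithms here have no such safeguard.

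## 1. The Scales of a Linear Program

Let $e=(1,\dots,1)^{\mathrm T}$, and let $D=D_x$ be the diagonal matrix of $x\in\mathbb R^n$. Products, quotients and inequalities of vectors are coordinatewise. Arithmetic is exact, logarithms are natural, and the constants in $O(\cdot)$ are absolute. Except in Corollary 2 and Section 5, $0<\gamma\le\frac12$. Always $0<\varepsilon<1$.

Let $W\subset\mathbb R^n$ be a subspace and $c$ a vector not orthogonal to it. A *circuit* is a nonzero vector of $W$ with minimal support.

DEFINITION. The *scales* of the $i$th variable are the elements of

$$T_i=\{\log|g_i/c^{\mathrm T}g| : g\text{ a circuit},\ g_i\ne0,\ c^{\mathrm T}g\neq0\}.$$

Let $\nu_i$ be the least number of intervals of length one which cover $T_i$, and put

$$\nu=\nu_1+\dots+\nu_n,\qquad B=20\,\nu\log(360n).$$

Rescaling the variables or the cost translates each $T_i$ and leaves $\nu$ unchanged. The circuits span $W$. If $W$ has codimension $j$, a circuit has at most $j+1$ nonzero entries and is determined up to a multiple by a suitable set of $n-j-1$ of its zeros. Hence

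$$1\le\nu\le(j+1)\binom n{j+1}.$$

The distance to an empty set is taken to be infinite. We will twice use the inequality

$$|ab|\le\exp(-t)(a^2+b^2)\qquad\text{if } ab=0\text{ or }\big|\log|a/b|\big|\ge t. \tag{1}$$

LEMMA 1. *Let $x>0$, let $p$ be the orthogonal projection of $Dc$ on $D^{-1}W$, and let $q=p/\|p\|$. For real $\kappa\ne0$ put $y=x/(|\kappa|\,\|p\|)$. Then*

$$|\kappa q_i|\le(1+\kappa^2)\exp(-\operatorname{dist}(\log y_i,T_i)).$$

*Proof.* Let the $w$ columns of $U$ be an orthonormal basis of $D^{-1}W$. For each set $I$ of $w-1$ rows define $f_I\in\mathbb R^w$ by $f_I^{\mathrm T}\xi=\det\binom{U_I}{\xi^{\mathrm T}}$. By the Cauchy–Binet formula, $\sum_I f_If_I^{\mathrm T}$ is the adjugate of $U^{\mathrm T}U$, which is the identity. So the vectors $g^I=Uf_I$ satisfy $\sum_I g^I(g^I)^{\mathrm T}=UU^{\mathrm T}$. If $g^I\ne0$, then $U_I$ has rank $w-1$ and $g^I$ spans the vectors of $D^{-1}W$ which vanish on $I$. In that case $Dg^I$ is a circuit.

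Put $a_I=\kappa g^I_i$ and $b_I=q^{\mathrm T}g^I$. Then

$$\sum a_Ib_I=\kappa q_i,\qquad\sum a_I^2\le\kappa^2,\qquad\sum b_I^2=1.$$

Since $c^{\mathrm T}Dg^I=\|p\|b_I$, the number $\log y_i+\log|a_I/b_I|$ belongs to $T_i$ whenever $a_Ib_I\ne0$. Apply (1) and sum over $I$. Q.E.D.

Both algorithms will be put in the following form.

DEFINITION. A *chain* is a sequence of steps $y^{k+1}=y^k(e+h_kd^k)$ between positive vectors, with the $h_k$ of one sign and $0<|h_k|\le1.1$, such that for all $i$ and $k$:

(a) $\frac14\le1+h_kd^k_i\le4$, and $1+h_kd_i^k\ge\frac12$ if $h_k>0$;

(b) $|1-d^k_i|\le\theta^k_i$, where $\theta_i^k=2n\exp(-\operatorname{dist}(\log y^k_i,T_i))$.

We drop the index $k$ when discussing one step, and put

$$F=\{i:\theta_i\le\tfrac1{10}\},\qquad\delta=\sum_{i\notin F}d_i^2+\sum_{i\in F}|d_i^2-1|,\qquad\beta=\sum_i d_i(1-d_i).$$

Thus $F$ consists of the variables which are far from their scales, and $\delta$ measures how far $d$ is from the indicator vector of $F$. The next proposition is the main estimate.

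PROPOSITION 1. *For every chain, $\sum_k|h_k|\delta_k\le B+10\sum_k|h_k\beta_k|$.*

*Proof.* Define

$$\omega_i(t)=\min\{1,\,80n\exp(-\operatorname{dist}(t,T_i))\},\qquad\Phi(y)=\sum_i\int_{-\infty}^{\log y_i}\omega_i(t)\,dt.$$

Each covering interval contributes at most $3+2\log(80n)\le2\log(360n)$ to the integral of $\omega_i$ over the line. Hence $0\le\Phi\le B/10$.

In one step $\log y_i$ moves by $\log(1+hd_i)$, which is at most $\log4$ in absolute value. So $\omega_i\ge\min\{1,10\theta_i\}$ on the interval traversed. Let $\varphi_i$ be the increment of the $i$th term of $\Phi$, divided by $h$.

If $i\notin F$, then $\omega_i=1$ on this interval and

$$\varphi_i=\frac{\log(1+hd_i)}h\ge d_i-0.88\,d_i^2\ge d_i(1-d_i)+0.1\,d_i^2.$$

For $h>0$ we have used $\log(1+z)\ge z-0.8z^2$ for $z\ge-\frac12$, and for $h<0$ we have used $\log(1+z)\le z$.

If $i\in F$, then $0.9\le d_i\le1.1$, so $\log(1+hd_i)/h\ge\log(1.99)/1.1>0.6$. Therefore, by (b),

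$$\varphi_i\ge6\theta_i\ge d_i(1-d_i)+0.1\,|d_i^2-1|.$$

Adding over $i$ gives $(\Phi(y^{k+1})-\Phi(y^k))/h_k\ge\beta_k+0.1\,\delta_k$. Multiply by $|h_k|$ and sum over $k$. The left side telescopes because the $h_k$ have one sign. Q.E.D.

LEMMA 2. *In a step of a chain let $\lambda_i=(1+h)/(1+hd_i)$.*

(i) *If $h>0$, then $\lambda_i\ge\exp(-h\delta)$ for all $i$, and $\lambda_i\le\exp(h\delta)$ for $i\in F$.*

(ii) *If $h<0$, then $\lambda_i\le1+4|h|\delta$ for all $i$.*

(iii) *If $h>0$, $a\ge0$, and $\sum a_i(1-d_i)\le b$ with $b\ge0$, then*

$$\sum a_i\lambda_i\le(1+2h\delta)\sum a_i+5hb.$$

*Proof.* For all $i$ we have $d_i-1\le\delta$ and $d_i^2-1\le\delta$. For $i\in F$ we also have $d_i>0$ and $|d_i-1|\le\delta$. Parts (i) and (ii) follow from

$$\frac1{\lambda_i}=1+\frac{h(d_i-1)}{1+h},\qquad\lambda_i=1+\frac{h(1-d_i)}{1+hd_i}.$$

For (iii), write

$$\lambda_i=1+\frac{h(1-d_i)}{1+h}+\frac{h^2(1-d_i)^2}{(1+h)(1+hd_i)}.$$

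The last term is at most $2h(1-d_i)^2$, and $(1-d_i)^2\le\delta+2(1-d_i)$. Multiply by $a_i$ and sum. Q.E.D.

## 2. The Rate of the Projective Rescaling Algorithm

A problem in Karmarkar standard form is

$$\text{minimize } c^{\mathrm T}x\quad\text{subject to}\quad Ax=0,\quad e^{\mathrm T}x=1,\quad x\ge0.$$

Here $A$ is $(m-1)\times n$ of rank $m-1$, with $1\le m<n$ and $Ae=0$, and the minimum is $0$. We assume that the center $x^0=e/n$ is not optimal, and normalize so that $c^{\mathrm T}e=1$. Then $c^{\mathrm T}x>0$ at interior points. We take $W$ to be the null space of $A$, so that $\nu\le m\binom nm$.

Let $\tau$ be the orthogonal projection of $Dc$ on $D^{-1}W$, let $\eta=\tau-(c^{\mathrm T}x/n)e$, and let $u=\eta/\|\eta\|$. The algorithm, normalized as in Shub (1987), is

$$x^{k+1}=Y(x^k),\qquad Y(x)=\frac{D(e-\gamma u)}{e^{\mathrm T}D(e-\gamma u)}.$$

Let $N(\varepsilon)$ be the least $k$ with $c^{\mathrm T}x^k\le\varepsilon\,c^{\mathrm T}x^0$.

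THEOREM 1. *Let $0<\gamma\le\frac12$. For every problem in Karmarkar standard form,*

$$N(\varepsilon)\le\frac{\log(1/\varepsilon)+8B}{r_n}+1,\qquad\text{where } B\le20\,m\binom nm\log(360n).$$

*For each $n\geq2$ there is a problem with $N(\varepsilon)\ge\log(1/\varepsilon)/r_n$ for all $\varepsilon$. Moreover,*

$$\frac{\sqrt{n-1}}{2\gamma}-\frac12\le\frac1{r_n}\le\frac{\sqrt n}{2\gamma}+\frac12.$$

The upper bound comes from a two-sided estimate along the entire orbit.

THEOREM 2. *Under the same hypotheses there are integers $m_k\in\{1,\dots,n-1\}$, with $m_{k+1}\ne m_k$ for at most $4\sqrt nB/\gamma$ values of $k$, such that for every $k$*

$$\exp(-8B)\le\frac{c^{\mathrm T}x^k/c^{\mathrm T}x^0}{\rho(m_0)\cdots\rho(m_{k-1})}\le\exp(8B).$$

We begin by rewriting the step. At an interior point $x$ put

$$y=\frac x{c^{\mathrm T}x},\quad\kappa=\frac{c^{\mathrm T}x}{\|\tau\|},\quad d=e-\kappa\frac\tau{\|\tau\|},\quad s=\|d\|^2,\quad\sigma=\sqrt{\frac{s(n-s)}n}.$$

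LEMMA 3. (i) *We have $e^{\mathrm T}d=s=n-\kappa^2$ and $c^{\mathrm T}Dd=0$. For $z\in W$,*

$$\sum_i(1-d_i)z_i/y_i=\kappa^2c^{\mathrm T}z.$$

(ii) *We have $\max d_i\ge1$, $\min d_i\le0$, and $1\le s\le n-1$.*

(iii) *The step takes $y$ to $y(e+hd)$, where $h=h(s)=\gamma/(\sigma-\gamma s/n)$. Thus $1+h=1/\rho(s)$.*

(iv) *We have $2\gamma/\sqrt n\le h\le1.1$ and $\frac12\le1+hd_i\le3$. On $[1,n-1]$, $|h'(s)|\le2.2\,h(s)$.*

*Proof.* (i) For $z\in W$ we have $\tau^{\mathrm T}D^{-1}z=c^{\mathrm T}z$, which gives the displayed identity. The case $z=x$ shows that $\tau\ne0$ and that $e^{\mathrm T}(e-d)=\kappa^2=\|e-d\|^2$. So $d$ is orthogonal to $e-d$, and hence to $\tau$. The remaining statements follow.

(ii) Taking $z$ to be an optimal point in (i) gives $\max d_i\ge1$, so $s\ge1$. The vector $Dd\in W$ has cost zero, so it is not positive. The vector $D(e-\tau/\|\tau\|)\in W$ is nonnegative, so its cost $c^{\mathrm T}x-\|\tau\|$ is nonnegative. Thus $\kappa\ge1$ and $s\le n-1$.

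(iii) The vector $\eta$ is a positive multiple of $(s/n)e-d$, whose norm is $\sigma$. Therefore

$$u=\frac{(s/n)e-d}\sigma,\qquad e-\gamma u=\Big(1-\frac{\gamma s}{n\sigma}\Big)(e+hd). \tag{2}$$

The scalar factor lies between $\frac12$ and $1$, because $s/(n\sigma)=\sqrt{s/(n(n-s))}<1$. Since $c^{\mathrm T}Dd=0$, the vector $y(e+hd)$ has cost one.

(iv) The bounds on $1+hd_i$ follow from (2), and the lower bound on $h$ from $\sigma\le\sqrt n/2$. Put $a=\sqrt{(n-1)/n}\ge1/\sqrt2$. Then $\sigma\ge a$ and $s/n\le a^2$, so

$$\sigma-\gamma s/n\ge a-a^2/2\ge0.457.$$

The derivative of $\sigma-\gamma s/n$ is at most $1/(2\sigma)+\gamma/n<1$ in absolute value. These two facts give the remaining bounds. Q.E.D.

By Lemmas 1 and 3, the points $y^k=x^k/c^{\mathrm T}x^k$ form a chain with $y^0=e$, $h_k>0$ and $\beta_k=0$. Proposition 1 gives

$$\sum_{k\ge0}h_k\delta_k\le B. \tag{3}$$

Put $t_k=\prod_{j<k}(1+h_j)$, and let $m_k$ be an integer nearest to $s_k$. Since $\big|s_k-|F_k|\big|\le\delta_k$, we have $|s_k-m_k|\le\min\{\frac12,\delta_k\}$. Call the index $k$ *steady* if $\delta_k<\frac14$. A *run* is a set of consecutive steady indices.

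LEMMA 4. (i) *At most $2\sqrt nB/\gamma$ indices are not steady.*

(ii) *On a run, $F_k$ is a constant set $F$ and $m_k=|F|$.*

(iii) *On a run, the quantities $y_i^k/t_k$ for $i\in F$, and $y_i^k$ for $i\notin F$, vary by at most a factor $\exp(B)$.*

*Proof.* Part (i) follows from (3) and $h_k\ge2\gamma/\sqrt n$.

At a steady index, $i\notin F$ implies $|d_i|<\frac12$ and hence $\theta_i>\frac12$. So no $\theta_i$ lies in $(\frac1{10},\frac12]$. As $\theta_i$ changes by at most a factor $4$ in one step, $F$ is constant on a run. Also $\big|s_k-|F|\big|<\frac14$. This proves (ii).

For $i\in F$, part (iii) follows from Lemma 2(i) and (3). For $i\notin F$, the interval traversed by $\log y_i$ lies in the set where $\omega_i=1$, and this set has measure at most $B/10$. Q.E.D.

*Proof of Theorem 2.* The number of changes of $m_k$ is bounded by Lemma 4. By Lemma 2(i) and (3),

$$y^k\le\exp(B)\,t_ke. \tag{4}$$

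Let $v$ be an optimal point. By Lemma 3(i), we may apply Lemma 2(iii) with $a=v/y^k$ and $b=0$. It shows that $t_k\sum v_i/y_i^k$ grows by at most a factor $1+2h_k\delta_k$ at each step. This quantity equals $1$ at $k=0$, so

$$\frac1{e^{\mathrm T}y^k}\le\sum_i\frac{v_i}{y_i^k}\le\frac{\exp(2B)}{t_k}.$$

Since $c^{\mathrm T}x^k/c^{\mathrm T}x^0=n/e^{\mathrm T}y^k$ and $\log n\le B$, we obtain

$$\exp(-B)\le t_k\,\frac{c^{\mathrm T}x^k}{c^{\mathrm T}x^0}\le\exp(3B). \tag{5}$$

Finally, Lemma 3(iv) and $|s_j-m_j|\le\min\{\frac12,\delta_j\}$ give

$$|\log\rho(m_j)-\log\rho(s_j)|\le|h(m_j)-h(s_j)|\le h_j\big(\exp(2.2|s_j-m_j|)-1\big)\le5h_j\delta_j.$$

By (3), the product $\rho(m_0)\cdots\rho(m_{k-1})$ is within a factor $\exp(5B)$ of $1/t_k$. Q.E.D.

*Proof of Theorem 1.* The upper bound on $N(\varepsilon)$ is immediate from Theorem 2.

For the lower bound choose an integer $s$ attaining $r_n$. Take the unconstrained simplex, with $c$ proportional to the vector having $s$ zeros followed by $n-s$ ones. By induction, $d^k$ has $s$ ones followed by zeros, and $y^k=(t_k,\dots,t_k,1,\dots,1)$ with $t_k=\rho(s)^{-k}$. Hence $c^{\mathrm T}x^k/c^{\mathrm T}x^0\ge\rho(s)^k$.

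The bounds on $r_n$ follow from $1/h\le1/\log(1+h)\le1/h+\frac12$. Use $h\ge2\gamma/\sqrt n$ for one side and take $s=\lfloor n/2\rfloor$ for the other. Q.E.D.

*Remark.* The last run is infinite. If the optimum is unique, Lemma 4(iii) shows that its set $F$ is the support of the optimum. For a nondegenerate problem the final rate is therefore $\rho(m)$.

Any other interior starting point $x$ can be moved to the center by a projective rescaling. This conjugates the algorithm, preserves $\nu$, and changes the ratios of costs by at most a factor $\max x_i/\min x_i$.

The number $\nu$ is often much smaller than its general bound. The next corollary applies to the homogenized form of a system $Mw=b$, $w\ge0$. For a network, $\Delta=1$.

COROLLARY 1. *Suppose that $A$ is obtained by multiplying the columns of $(M\ \ {-b})$ by positive numbers, where $b$ is any real column and $M$ is an integer matrix whose minors are at most $\Delta\ge1$ in absolute value. Then, independently of $b$ and $c$,*

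$$N(\varepsilon)\le\frac{\log(1/\varepsilon)}{r_n}+O\big(\gamma^{-1}m^2n^{5/2}\log^3(n\Delta)\big).$$

*Proof.* We use a counting argument of the kind attributed to Goemans in Radzik (1998). Fix $a\in\mathbb R^j$ and consider the nonzero numbers $|a^{\mathrm T}z|$, where $z$ is an integer vector with $\|z\|_\infty\le\Delta$. Suppose their logarithms require $l$ unit intervals to be covered. Then we can choose $l$ of the numbers, each more than twice the preceding one. Their $2^l$ subset sums are distinct, and each has the form $a^{\mathrm T}z$ with $z$ integral and $\|z\|_\infty\le l\Delta$. Hence $2^l\le(2l\Delta+1)^j$, so $l=O(j\log(2j\Delta))$.

To compute $\nu$ we may undo the scaling of the columns. By Cramer's rule, a circuit $g$ can then be normalized so that its nonzero entries are minors of $(M\ \ {-b})$, up to sign. Each $g_i$ is an integer combination of the $m$ numbers $1,b_1,\dots,b_{m-1}$. The cost $c^{\mathrm T}g$ is an integer combination of the $mn$ products of these numbers with the entries of $c$. All coefficients are at most $\Delta$ in absolute value. Thus $\nu_i=O(m^2n\log^2(n\Delta))$, and Theorem 1 applies. Q.E.D.

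If the step is measured in the maximum norm, the coefficient of $\log(1/\varepsilon)$ does not depend on $n$ at all.

COROLLARY 2. *If $\gamma$ is replaced at each step by $1/(3\|u\|_\infty)$, then $N(\varepsilon)\le12\log(1/\varepsilon)+42B+1$.*

*Proof.* By Lemma 3(ii) and the formula for $u$, both $s/(n\sigma)$ and $(n-s)/(n\sigma)$ are at most $\|u\|_\infty$. So (2) holds with $0<h\le1$ and $\frac23\le1+hd_i\le2$. We again have a chain with $\beta=0$, and (3) and (5) hold with the same proofs. Since $d_i^2\le1+\delta$,

$$h\ge\frac1{3\|(s/n)e-d\|_\infty}\ge\frac1{6(1+\delta)}.$$

Hence $\log t_k\ge\frac12\sum_{j<k}h_j\ge k/12-B/2$. Now use (5). Q.E.D.

## 3. The Orbit and the Central Trajectory

We return to a fixed step $\gamma\le\frac12$. The *central trajectory* consists of the interior points which maximize $\sum\log x_i$ among the feasible points of the same cost.

THEOREM 3. *For every $k$ there is a point $\bar x$ of the central trajectory such that*

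$$\max_i|\log(x^k_i/\bar x_i)|=O(\gamma^{-1}\sqrt n\,B\log n).$$

The proof rests on a converse to (4). Put $C=\exp(B)(13n)^{1+4\sqrt nB/\gamma}$.

LEMMA 5. *If $z\in W$, $0\le z\le t_ke$ and $c^{\mathrm T}z\le1$, then $z\le Cy^k$.*

*Proof.* For $j\le k$ put $a^j=(t_j/t_k)\,z/y^j$ and $R_j=\max\{1,\max_ia_i^j\}$. Then $R_0=1$. A step multiplies $a_i$ by $\lambda_i$, which is at most $4.2$.

Let $j,\dots,j'$ be a run with $j'\le k$. By Lemma 2(i), for $i\in F$,

$$a_i^{j'}\le R:=R_j\exp\Big(\sum_{j\le l<j'}h_l\delta_l\Big).$$

By Lemma 3(i), $\sum(1-d_i^{j'})a_i^{j'}\le n$. Here $1-d_i^{j'}$ exceeds $\frac12$ off $F$ and is at least $-\frac1{10}$ on $F$. It follows that $R_{j'}\le3nR$.

Split the indices $0,\dots,k$ into maximal runs and single unsteady indices. There are at most $1+4\sqrt nB/\gamma$ pieces. Multiplying the estimates and using (3) gives $R_k\le C$. Q.E.D.

*Proof of Theorem 3.* Let $\bar y$ maximize $\sum\log y_i-e^{\mathrm T}y/t_k$ on $Q=\{y\in W:y>0,\ c^{\mathrm T}y=1\}$. Then $\bar x=\bar y/e^{\mathrm T}\bar y$ is on the central trajectory. The optimality condition says that for all $y\in Q$,

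$$\sum_i y_i/\bar y_i+e^{\mathrm T}\bar y/t_k=n+e^{\mathrm T}y/t_k.$$

Taking $y=e$ gives $\bar y\le2nt_ke$, so $\bar y\le2nCy^k$ by Lemma 5. Taking $y=y^k$ and using (4) gives $y^k\le n(1+\exp B)\bar y$. Normalize both vectors to have sum one. Q.E.D.

The bound in Lemma 4(i) cannot be replaced by a polynomial in $n$. The example is a homogeneous variant of that of Allamigeon *et al.* (2018).

PROPOSITION 2. *For $n=5l+2$ there is a problem whose orbit has at least $2^l-1$ unsteady indices.*

*Proof.* Let $\Lambda$ be large and put $\Lambda_j=\Lambda^{2^{-j-1}}$. Take nonnegative variables $\phi_j,\psi_j$ for $0\le j\le l$, the cost $\psi_0$, and the constraints

$$\phi_{j+1}\le\phi_j,\qquad\phi_{j+1}\le\Lambda_j\psi_j,\qquad\psi_{j+1}\le\phi_j/\Lambda_j+\psi_j\qquad(0\le j<l).$$

Add slack variables, and scale so that the point $\phi_j=\psi_j=2^{-j}$ becomes $e$. The section $e^{\mathrm T}x=1$ of this cone is a problem in Karmarkar standard form.

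For $0\le\xi\le1$ define $a_0=\xi$, $b_0=0$, and

$$a_{j+1}=\min\{a_j,\ b_j+2^{-j-1}\},\qquad b_{j+1}=\max\{a_j-2^{-j-1},\ b_j\}.$$

Then $a_j,b_j\ge0$ and $a_j+b_j=\xi$. The difference $a_j-b_j$ evolves by the tent map $t\mapsto\min\{t,2^{-j}-t\}$. So $a_l$, as a function of $\xi$, has $2^l$ linear pieces of equal length, with slopes alternately $1$ and $0$.

Suppose $t_k=\Lambda^\xi$, and express $y^k$ in the original variables. Then $\psi_0=1$, and $\phi_0\le\exp(B)t_k$ by (4). Induction on the constraints gives $\phi_l\le2^l\exp(B)\Lambda^{a_l}$. On the other hand, the point $\phi_j=\Lambda^{a_j}$, $\psi_j=\Lambda^{b_j}$ lies in the cone and has cost one. After scaling, its coordinates, including the slacks, are at most $2^{l+1}t_k$. Lemma 5 therefore gives $\phi_l\ge\Lambda^{a_l}/(2^{l+1}C)$ at $y^k$.

The numbers $B$ and $C$ are bounded independently of $\Lambda$. So as $\Lambda\to\infty$ we have $\log\phi_l/\log\Lambda=a_l(\xi)+o(1)$ uniformly along the orbit, and successive values of $\xi$ differ by $o(1)$. On a run, Lemma 4(iii) makes this quantity affine in $\xi$ up to $o(1)$. For large $\Lambda$ there is consequently an unsteady index with $\xi$ within $2^{-l-2}$ of each of the $2^l-1$ breakpoints. Q.E.D.

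## 4. The Rate of the Linear Rescaling Algorithm

In this section the problem is

$$\text{minimize } c^{\mathrm T}x\quad\text{subject to}\quad Ax=b,\quad x\ge0,$$

where $A$ is $m\times n$ of rank $m$ and $0\le m<n$. We assume that there is an optimal point $v$, of cost $z^*$, and that $x^0>0$ is feasible and not optimal. Let $W$ be the null space of $A$, and let $p$ and $q$ be as in Lemma 1. The algorithm takes $x$ to $x^+=D(e-\gamma q)$, so the cost $z=c^{\mathrm T}x$ decreases by $\gamma\|p\|$. Put

$$K=\binom nm,\qquad G(x)=1+\sum_iv_i/x_i.$$

Then $\nu\le nK$. At the center of a problem in Karmarkar standard form, $G=n+1$.

THEOREM 4. *Let $0<\gamma\le\frac12$. The number of steps needed to reduce $z-z^*$ by a factor $\varepsilon$ is at most*

$$\frac{\log(1/\varepsilon)}{-\log(1-\gamma/\sqrt n)}+O\Big(\gamma^{-1}\sqrt n\,K\big(nK^2\log(2n)+\log G(x^0)\big)\Big).$$

*The first term is necessary when $m=0$ and $c=x^0=e$.*

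In that example each step multiplies $x$ by $1-\gamma/\sqrt n$, which proves the last statement. For the upper bound we need a determinantal average of a known kind; see Ben-Tal and Teboulle (1990) for the mean and Dereziński and Warmuth (2018) for second moments.

LEMMA 6. *At each interior point there is a probability distribution $\pi_I$ on the basic solutions $v^I$, feasible or not, under which $X_I=(z-c^{\mathrm T}v^I)/\|p\|$ has mean $e^{\mathrm T}q$ and second moment at most $n$.*

*Proof.* Let $U=(U'\ q)$ be an orthonormal basis of $D^{-1}W$, and let $V=(U'\ e)$. For each set $I$ of $n-m$ rows put $\pi_I=(\det U_I)^2$. If $\pi_I\ne0$, then $v^I=D(e-UU_I^{-1}e_I)$ is the basic solution vanishing on $I$, and $X_I=\det V_I/\det U_I$ by Cramer's rule. The Cauchy–Binet formula gives $\sum\pi_I=1$ and

$$\sum\pi_IX_I=\det U^{\mathrm T}V=e^{\mathrm T}q,\qquad\sum\pi_IX_I^2\le\det V^{\mathrm T}V\le n.$$

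Q.E.D.

*Proof of Theorem 4.* Let $Z$ be the set of costs of basic solutions, so that $|Z|\le K$ and $z^*\in Z$. Let $\zeta$ be the element of $Z$ nearest to $z$, the lower one in case of a tie, and put $\kappa=(z-\zeta)/\|p\|$. Then $\zeta\ge z^*$ and $|z-\zeta|\le z-z^*$. By Lemma 6, $|\kappa|\le\sqrt n$.

Each value of $\zeta$ is in use during one interval of time. We divide this interval into three stages: the *approach*, where $\kappa>0.96$; the *crossing*, where $|\kappa|\le0.96$; and the *departure*, where $\kappa<-0.96$.

*Crossings are short.* Since $\|p\|=\max\{c^{\mathrm T}g:g\in W,\ \|D^{-1}g\|\le1\}$, a step multiplies $\|p\|$ by some $\mu\in[1-\gamma,1+\gamma]$. With $\zeta$ held fixed, $\kappa^+=(\kappa-\gamma)/\mu$. Thus $\kappa^+\le\kappa-\gamma/40$ in a crossing, and $\kappa^+<-0.96$ in a departure. The stages therefore occur in the stated order, and a crossing has $O(1/\gamma)$ steps. Each step multiplies $G$ by at most $1/(1-\gamma)$, so a crossing increases $\log G$ by $O(1)$.

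*The other stages are chains.* Hold $\zeta$ fixed and put

$$y=\frac x{|z-\zeta|},\qquad d=e-\kappa q,\qquad h=\frac\gamma{\kappa-\gamma}.$$

Then

$$z^+-\zeta=\frac{z-\zeta}{1+h},\qquad1+hd_i=(1+h)(1-\gamma q_i).$$

It follows that $y^+=y(e+hd)$ and $x_i/x_i^+=\lambda_i$. In an approach $0<h<1.1$, and in a departure $-0.35<h<0$. This gives condition (a), and Lemma 1 gives (b).

By Lemma 6,

$$\beta=\kappa(e^{\mathrm T}q-\kappa)=\sum\pi_I\,\kappa(X_I-\kappa),\qquad\left|\frac{X_I-\kappa}\kappa\right|=\frac{|\zeta-c^{\mathrm T}v^I|}{|z-\zeta|}.$$

Let $T_0=\{\log|\zeta'-\zeta|:\zeta'\in Z,\ \zeta'\ne\zeta\}$. Since $\kappa^2+\sum\pi_I(X_I-\kappa)^2\le5n$, inequality (1) yields

$$|\beta|\le5n\exp(-\operatorname{dist}(\log|z-\zeta|,T_0)).$$

During a stage $\log|z-\zeta|$ moves monotonically, by amounts between $|h|/2$ and $1$. The integral of $\exp(-\operatorname{dist}(t,T_0))$ over the line is at most $2K$. Comparing with this integral and then using Proposition 1, we obtain for each approach or departure

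$$\sum|h\beta|=O(nK),\qquad\sum|h|\delta=O(nK\log(2n)). \tag{6}$$

*The function $G$ stays bounded.* In a departure, $G^+\le(1+4|h|\delta)G$ by Lemma 2(ii). In an approach, put $a=v/x$. Since $q^{\mathrm T}(e-a)=(z-z^*)/\|p\|\ge\kappa$, we have

$$\sum a_i(1-d_i)=\kappa\,q^{\mathrm T}a\le\kappa(e^{\mathrm T}q-\kappa)=\beta.$$

Lemma 2(iii) gives $G^+\le(1+2h\delta+5h|\beta|)G$. There are at most $3K$ stages, so by (6) the number $H=2\sqrt n\sup_kG(x^k)$ satisfies

$$\log H\le\log G(x^0)+O(nK^2\log(2n)).$$

*Counting the steps.* We have $z-z^*=p^{\mathrm T}(e-v/x)\le\sqrt n\,G\|p\|$. Outside the crossings, therefore,

$$(z-z^*)/H\le|z-\zeta|\le z-z^*. \tag{7}$$

Let $r=-\log(1-\gamma/\sqrt n)$. Each step of an approach multiplies $z-\zeta$ by $1-\gamma/\kappa\le\exp(-r)$. So if $j\le j'$ belong to one approach, (7) gives

$$r(j'-j)\le\log\frac{z_j-z^*}{z_{j'}-z^*}+\log H.$$

Each step of a departure multiplies $|z-\zeta|$ by at least $1+\gamma/\sqrt n$, while $z-z^*$ decreases. By (7), a departure has $O(\gamma^{-1}\sqrt n\log H)$ steps. Adding over the stages up to time $k$ gives

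$$k\le\frac1r\log\frac{z_0-z^*}{z_k-z^*}+O(\gamma^{-1}\sqrt n\,K\log H).$$

Q.E.D.

## 5. Problems

*Problem 1.* Can $B$ be replaced by a polynomial in $n$ in Theorem 1? Proposition 2 shows that the number of unsteady steps need not be polynomial, but such steps do not necessarily delay the algorithm.

*Problem 2.* For which $\gamma$ between $\frac12$ and $1$ is the worst-case number of steps still $\log(1/\varepsilon)/r_n+O_{n,\gamma}(1)$? The proof of Proposition 1 needs an upper bound on $h$, and for larger $\gamma$ this bound fails when $s$ is near $n-1$.

## References

ALLAMIGEON, X., BENCHIMOL, P., GAUBERT, S., AND JOSWIG, M. (2018), Log-barrier interior point methods are not strongly polynomial, *SIAM J. Appl. Algebra Geom.* **2**, 140–178.

ALLAMIGEON, X., DADUSH, D., LOHO, G., NATURA, B., AND VÉGH, L. A. (2022), Interior point methods are not worse than simplex, arXiv:2206.08810.

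ANSTREICHER, K. M. (1989), The worst-case step in Karmarkar's algorithm, *Math. Oper. Res.* **14**, 294–302.

AŠIĆ, M. D., KOVAČEVIĆ-VUJČIĆ, V. V., AND RADOSAVLJEVIĆ-NIKOLIĆ, M. D. (1990), Asymptotic behaviour of Karmarkar's method for linear programming, *Math. Programming* **46**, 173–190.

BARNES, E. R. (1986), A variation on Karmarkar's algorithm for solving linear programming problems, *Math. Programming* **36**, 174–182.

BAYER, D. A., AND LAGARIAS, J. C. (1991), Karmarkar's linear programming algorithm and Newton's method, *Math. Programming* **50**, 291–330.

BEN-TAL, A., AND TEBOULLE, M. (1990), A geometric property of the least squares solution of linear equations, *Linear Algebra Appl.* **139**, 165–170.

DEREZIŃSKI, M., AND WARMUTH, M. K. (2018), Reverse iterative volume sampling for linear regression, arXiv:1806.01969.

DIKIN, I. I. (1967), Iterative solution of problems of linear and quadratic programming, *Soviet Math. Dokl.* **8**, 674–675.

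KARMARKAR, N. (1984), A new polynomial-time algorithm for linear programming, *Combinatorica* **4**, 373–395.

MCDIARMID, C. (1990), On the improvement per iteration in Karmarkar's algorithm for linear programming, *Math. Programming* **46**, 299–320.

MONTEIRO, R. D. C., AND TSUCHIYA, T. (2004), A new iteration-complexity bound for the MTY predictor-corrector algorithm, *SIAM J. Optim.* **15**, 319–347.

POWELL, M. J. D. (1993), On the number of iterations of Karmarkar's algorithm for linear programming, *Math. Programming* **62**, 153–197.

RADZIK, T. (1998), Fractional combinatorial optimization, *in* "Handbook of Combinatorial Optimization," Vol. 1, pp. 429–478, Kluwer, Boston.

RENEGAR, J. (1988), A polynomial-time algorithm, based on Newton's method, for linear programming, *Math. Programming* **40**, 59–93.

SHUB, M. (1987), On the asymptotic behavior of the projective rescaling algorithm for linear programming, *J. Complexity* **3**, 258–269.

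TSENG, P., AND LUO, Z.-Q. (1992), On the convergence of the affine-scaling algorithm, *Math. Programming* **56**, 301–319.

TSUCHIYA, T. (1991), Global convergence of the affine scaling methods for degenerate linear programming problems, *Math. Programming* **52**, 377–404.

VAVASIS, S. A., AND YE, Y. (1996), A primal-dual interior point method whose running time depends only on the constraint matrix, *Math. Programming* **74**, 79–120.
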